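# *WHEN HIDDEN COSTS DEPEND ON THE AUCTION: SHARP LONG-RUN GUARANTEES FOR PIGOVIAN AD PRICING IN LOG-CONCAVE MARKETS*

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Pigovian ad auction charges each ad for the future platform revenue that it destroys by annoying viewers. The same auction collects that future revenue, so the charges and the auction determine each other. We close this loop and find what share of the first-best surplus the platform earns over $H$ single-slot auctions. Each auction has $n$ short-lived i.i.d. advertisers, and the viewer follows a finite-state Markov process.

Suppose that advertisers choose among common ad designs and have nonnegative, jointly log-concave values for them. If $n\ge4$, the platform earns at least half of the first best, for every horizon and every viewer process. The worst-case share is $\ln(n\sqrt H)/\ln(nH)+o(1)$ as $nH\to\infty$, so no fixed amount of competition improves on one half. Suppose instead that each advertiser is tied to one ad, that the ad's value and effect on the viewer are jointly log-concave, and that ads never improve the audience. For $n\ge2$, the worst-case share is then within constant factors of $\min\{1,(\ln(nH)/H)^{1/4}\}$. In a market that attains this rate, higher charges multiply platform revenue, advertiser profit, and viewer retention by a factor that grows without bound in $H$.

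In both settings, the platform obtains a guarantee that does not deteriorate with the horizon if the charge also counts advertisers' lost future profit.

## 1. INTRODUCTION

An annoying ad earns money today and costs audience tomorrow. Goldstein et al. (2014) measure this cost in experiments, and Hohnhold, O'Brien, and Tang (2015) show how a platform can estimate the long-run effects of ads from its own traffic. Abrams and Schwarz (2008) propose passing the cost on to advertisers. Stourm and Bax (2017) study the single-slot version of this proposal, the Pigovian second-price auction (PSP). It deducts from each bid the long-term revenue that the ad would cost the platform. They give conditions under which PSP benefits the platform, advertisers, and viewers once there are enough bidders.

These analyses take each ad's hidden cost as given. However, the revenue lost with a viewer depends on how future impressions would have been sold. A platform that monetizes its viewers poorly will measure small hidden costs and set low charges. It will then show more annoying ads, which keeps its viewers' lifetime value low. Every measurement in this cycle is correct. To judge PSP as a long-run policy, we must therefore evaluate it at the charges that it generates itself.

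The closest earlier work is by Cai et al. (2024), who model viewer response as a Markov decision process. They show that the revenue-optimal mechanism ranks ads by virtual values corrected for long-term impact. For two levels of ad quality, they also obtain a constant-factor approximation from a second-price auction whose personalized reserves reproduce the optimal mechanism's state transitions. We use the same kind of viewer model, with stronger assumptions on values than their regularity. In return, we can analyze the original Pigovian rule with no tuned reserves, allow any number of ad types, and compare revenue with the entire first-best surplus. Parker et al. (2026) treat a different difficulty, in which harms are exogenous but privately known.

Our guarantees are in the tradition of Bulow and Klemperer (1996), Hartline and Roughgarden (2009), and Dhangwatnotai, Roughgarden, and Yan (2015), who show that a little competition makes simple auctions nearly optimal. Such bounds do not carry over to profit net of hidden costs. When the charge is high, the winner is usually the only bidder who clears it, and the platform merely breaks even.

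We find that the long-run outcome depends on whether advertisers can choose their ads. When they choose from common designs and have log-concave values, four bidders secure half of the first best. For long horizons, securing three quarters takes $H^{1+o(1)}$ bidders. When each advertiser has one harmful ad drawn from a log-concave population, the guarantee decays roughly as $H^{-1/4}$. Securing any fixed share then takes a number of bidders exponential in $H$. A platform avoids this decay by measuring an ad's effect on future *winning bids* instead of its effect on future *payments*.

Section 2 defines the model. Section 3 presents the one-half guarantee, and Section 4 determines how competition improves it. Section 5 treats fixed ads. Section 6 analyzes charges based on lost surplus, and Section 7 concludes. The longer proofs are in the appendices.

## 2. AUCTION MECHANISMS

There are periods $t=1,\dots,H$, each with one ad slot. The viewer is in one of finitely many observable states $s$. A state can record engagement, fatigue, past exposures, or the fact that the viewer has left.

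In each period, $n\ge2$ advertisers bid for the current impression only. Given $(t,s)$, their characteristics are independent of the past. An ad has a private value $v\ge0$ and an observable *effect* $P$, which is the distribution of the next state if the ad is shown. An empty slot has value zero and effect $P_0$. For a function $Y$ of the state, $PY$ denotes its mean under $P$. All effects and distributions may depend on $(t,s)$.

Suppose the platform assigns worth $Y$ to the next state. PSP then gives an ad the charge
$$z=P_0Y-PY.$$
Advertiser $i$'s adjusted bid $a_i$ is the largest $v-z$ among its ads, or zero if that is negative. Let $a_{(1)}\ge a_{(2)}$ be the top two adjusted bids. If $a_{(1)}>0$, the corresponding ad is shown at price $a_{(2)}+z$. Otherwise the slot stays empty. Ties are broken arbitrarily. This is a Vickrey-Clarke-Groves auction, so truthful bidding is a dominant strategy, and we assume it throughout.

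The *first best* $W_t(s)$ is the largest expected sum of values of the ads shown from period $t$ onward, for a planner who sees values as they arrive. No mechanism with voluntary participation earns more. By dynamic programming, $W_{H+1}=0$ and
$$W_t(s)=P_0W_{t+1}+E\{a_{(1)}\},\qquad\text{with charges from }Y=W_{t+1}.\tag{1}$$

*Revenue-based PSP* uses $Y=V_{t+1}$, where $V_{t+1}$ is the expected revenue that this same mechanism collects from period $t+1$ onward. Each charge is thus exactly the ad's hidden cost. The charge offsets the lost revenue, so $V_{H+1}=0$ and
$$V_t(s)=P_0V_{t+1}+E\{a_{(2)}\},\qquad\text{with charges from }Y=V_{t+1}.\tag{2}$$
Backward induction determines these charges uniquely.

A distribution $\mu$ is *log-concave* if
$$\mu(\lambda K+(1-\lambda)K')\ge\mu(K)^\lambda\mu(K')^{1-\lambda}\tag{3}$$
for compact sets $K,K'$ and $0<\lambda<1$. Equivalently, it has a log-concave density on the affine hull of its support (Prékopa 1973, Borell 1975). Examples include constants and uniform, exponential, and truncated normal distributions. The class is closed under affine maps, convolution, and reweighting by log-concave functions. We study two kinds of marketplace.

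**Choice marketplaces.** There are finitely many ad designs, with arbitrary effects $P_1,\dots,P_m$, and each advertiser can use any of them. The value vectors $(v_{i1},\dots,v_{im})\ge0$ are i.i.d. across advertisers and log-concave. Values may be correlated across designs, and designs may be annoying or attractive.

**Fixed-ad marketplaces.** Each advertiser has one ad. The pairs $(v,P)$ are i.i.d. across advertisers and jointly log-concave. Ads never improve the audience, meaning that $PW_{t+1}\le P_0W_{t+1}$ almost surely.

The last condition holds if an ad's only effect is to drive the viewer away for good with some probability $q$. The uniform effectiveness-nuisance model of Stourm and Bax is of this kind when nuisance is read as a multiple of $q$. So is their normal model, after truncation to $v\ge0$ and $0\le q\le1$.

**Table 1: Notation**

| Notation | Definition |
|---|---|
| $n,\ H$ | advertisers per auction, number of auctions |
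| $W_t$ | first-best surplus from period $t$ onward |
| $V_t$ | revenue of revenue-based PSP from period $t$ onward |
| $\rho_C(n,H)$ | infimum of $V_1/W_1$ over choice marketplaces and initial states with $W_1>0$ |
| $\rho_F(n,H)$ | the same infimum over fixed-ad marketplaces |
| $\pi_k(p)$ | probability of at least $k$ successes in $n$ independent trials with success probability $p$ |

A small example shows what is at stake. There are two periods and two advertisers per period, with exponential values of mean one. Any ad drives the viewer away. In the last period, $V_2=0.5$ and $W_2=1.5$.

Revenue-based PSP therefore charges $0.5$ in the first period. It earns $0.68$ in total, and the viewer reaches the second period with probability $0.15$. A charge of $1.5$ earns $0.92$ and raises that probability to $0.60$. Advertisers' expected profit is $1$ in both cases.

## 3. A THEOREM ON LONG-RUN REVENUE

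Equations 1 and 2 differ only in which order statistic they use. To compare them, fix $(t,s)$ and compute the charges from $W_{t+1}$. Let $A_k(\kappa)$ be the expected $k$th highest adjusted bid when all values are multiplied by $\kappa$ and these charges are held fixed.

**Lemma 1.** *Let $\kappa\ge1$ and $0\le\eta\le1$. If $A_2(\kappa)\ge A_1(1)-\eta W_t(s)$ for all $(t,s)$, then $V_1\ge(1-\eta)^HW_1/\kappa$.*

*Proof.* Let $TY$ be the right side of Equation 2 with $Y$ in place of $V_{t+1}$. It is the expected second highest of the $n$ numbers $\max\{P_0Y,\max(v+PY)\}$, where the inner maximum is over one advertiser's ads. So $T$ is monotone. Since $v\ge0$, we also have $T(cY)\ge c\,TY$ for $0\le c\le1$. By hypothesis,
$$T(W_{t+1}/\kappa)=\frac{P_0W_{t+1}+A_2(\kappa)}{\kappa}\ge\frac{(1-\eta)W_t}{\kappa}.$$
Hence $V_{t+1}\ge cW_{t+1}/\kappa$ implies $V_t\ge c(1-\eta)W_t/\kappa$. Induct backward from $V_{H+1}=W_{H+1}=0$. $\square$

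To see why $\kappa=2$ is natural, suppose that each advertiser clears the first-best charge with a small probability $p$. The planner gains when one advertiser clears it, which has probability about $np$. The platform gains only when two do, which has probability about $\binom n2p^2$.

If the platform's viewers are worth half as much, though, its charges are half as large. In a choice marketplace, log-concavity implies that halving the charges raises $p$ to at least $\sqrt p$. Two bidders then clear the lower charge about as often as one clears the higher charge, or more often. Theorem 1, proven in Appendix A, extends this balance to the whole distribution of bids.

**Theorem 1.** *In every choice marketplace with $n\ge4$, revenue-based PSP earns $V_1\ge W_1/2$. The same holds if each period's advertisers form independent groups of at least four, each group having its own designs and its own i.i.d. log-concave values.*

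The bound does not depend on the horizon, the number of designs, or how ads affect the viewer. Four advertisers are necessary. With $H=1$ and exponential values, the share is $1/3$ for $n=2$ and $5/11$ for $n=3$.

## 4. HOW MUCH COMPETITION IS NEEDED

In a single auction with log-concave values, many bidders give the platform nearly all of the surplus. This section shows how a long horizon undoes that advantage.

**4.1 Example 1: exponential values**

There is one design, values are exponential with mean one, and any ad drives the viewer away. Equation 2 becomes $V_t=E\max\{V_{t+1},v_{(2)}\}$. By induction, for every $x\ge0$,
$$V_1\le x+H\,E(v_{(2)}-x)^+\le x+\tfrac14Hn^2e^{-2x}.$$
Taking $x=\ln(n\sqrt H)$ gives
$$V_1\le\ln(n\sqrt H)+\tfrac14.\tag{4}$$
In contrast, a posted price of $\ln(nH)-\ln\ln(nH)$ is accepted by at least one of the $nH$ advertisers with probability at least $1-1/(nH)$. Therefore
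$$W_1\ge(1-o(1))\ln(nH).\tag{5}$$

The missing revenue does not go to advertisers. At most one ad is sold, and by memorylessness its buyer's expected profit is one. Apart from that amount, the missing surplus is destroyed.

The example also shows that some condition on tails is needed. If $\Pr\{v>u\}=u^{-\alpha}$ for $u\ge1$, with $\alpha>1$, the same steps give $V_1\le\frac32(n^2H)^{1/(2\alpha)}$ and $W_1\ge(1-1/e)(nH)^{1/\alpha}$. The share then tends to zero as $H$ grows.

**4.2 The worst case over all choice marketplaces**

Example 1 is asymptotically the worst choice marketplace.

**Theorem 2.** *As $nH\to\infty$ with $n\ge4$,*
$$\rho_C(n,H)=\frac{\ln(n\sqrt H)}{\ln(nH)}+o(1).$$

Inequalities 4 and 5 give the upper bound. Appendix B proves the lower bound.

For each fixed $n\ge4$, the guarantee tends to exactly $1/2$ as $H\to\infty$. For a target share $\sigma\in(1/2,1)$, the number of advertisers needed as $H\to\infty$ is
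$$n=H^{(\sigma-1/2)/(1-\sigma)+o(1)}.$$
The exponent is one for a 75% share and four for a 90% share.

## 5. ADVERTISERS WITH FIXED ADS

In a choice marketplace, every advertiser can offer the least annoying design, so that design always faces competition. With fixed ads, an unusually gentle ad may have no close rival. Its advertiser then keeps the gain, and the gain never appears in measured hidden costs. Define
$$R=\max\left\{1,\left(\frac{H}{\ln(nH)}\right)^{1/4}\right\}.$$

**Theorem 3.** *For all $n\ge2$ and $H\ge1$,*
$$\frac1{100R}\le\rho_F(n,H)\le\frac{100}R.$$

We have not optimized the constants. Appendix C proves the lower bound. The upper bound is trivial for $R<5$, and the next example proves it for $R\ge5$.

**5.1 Example 2: gentle ads are rare**

Every ad has value one while the viewer is present. It drives the viewer away with probability $q$, where $q$ has density proportional to $e^{Lq}$ on $[0,1]$. Choose $L$ so that $L(e^L-1)^2=n^2H$. Then $1<L\le2\ln(nH)$. Put
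$$D=(H/L)^{1/4},\qquad\varepsilon=\frac n{e^L-1}=\sqrt{L/H}=D^{-2}.$$
Since $R\ge5$, we have $D\ge5R/6>4$. For $0\le x\le1$,
$$n\Pr\{q\le x/L\}=\varepsilon(e^x-1)\in[\varepsilon x,\,2\varepsilon x].\tag{6}$$

Under revenue-based PSP, adjusted bids are $(1-qV_{t+1})^+$, so $0\le V_t-V_{t+1}\le1$. If $V_{t+1}\ge L$, a positive runner-up bid requires two ads with $q<1/L$. By Equation 6, this has probability at most $2\varepsilon^2$. Hence, for all $t$,
$$V_t\le L+1+2H\varepsilon^2\le4L.\tag{7}$$

Now run PSP with the higher charge $z=DLq$ in every period. An ad is eligible only if $q<1/(DL)$. So the viewer leaves in any period with probability at most $(2\varepsilon/D)/(DL)=2/H$. The viewer's expected stay is therefore at least
$$\sum_{k=0}^{H-1}(1-2/H)^k\ge\frac{2H}5.$$

Consider the event that exactly one ad is eligible and its charge lies in $[1/3,2/3]$. While the viewer is present, this event has probability at least $\frac{\varepsilon}{3D}(1-2\varepsilon/D)\ge\frac\varepsilon{4D}$ per period. When it occurs, the platform and the winner each receive at least $1/3$. So platform revenue and advertiser profit are each at least
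$$\frac{2H}5\cdot\frac\varepsilon{4D}\cdot\frac13=\frac{LD}{30}.\tag{8}$$
Thus $W_1\ge LD/15$, and $V_1/W_1\le60/D\le72/R$.

**5.2 Viewer retention and advertiser profits**

The loss in this example falls on all three parties.

**Theorem 4.** *In Example 2 with $R\ge5$, replacing the revenue-based charges by the higher charges $DLq$ multiplies expected platform revenue, expected total advertiser profit, and the viewer's expected stay by at least $R/1500$ each.*

*Proof.* Consider revenue-based PSP in a period $t<H$ with the viewer present. Since $0<V_{t+1}\le4L$, it selects the ad with the smallest $q$, and it shows that ad whenever $q<1/(4L)$. By Equation 6, an ad is shown with probability at least $1-e^{-\varepsilon/4}\ge\varepsilon/5$. The smallest $q$ is below $1/(20L)$ with probability at most $\varepsilon/10$. So, given that an ad is shown, the viewer leaves with probability at least $1/(40L)$.

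The viewer leaves at most once, so the expected number of ads is at most $40L+1\le41L$. This bounds advertiser profit. It also bounds the expected stay by $41L/(\varepsilon/5)=205H/D^2$.

Comparing with the bounds in Section 5.1, the three ratios are at least $D/120$, $D/1230$, and $2D^2/1025$. Each is at least $R/1500$. $\square$

## 6. CHARGING FOR LOST SURPLUS

A departing viewer costs the platform its future revenue and costs advertisers their future profit. *Surplus-based PSP* charges for both, by taking $Y$ to be the expected sum of its own future winning bids. Because bids are truthful, an experiment that measures an ad's effect on future payments can also measure its effect on this sum.

By backward induction, $Y=W_{t+1}$ and the allocation is first best. This mechanism is not new. It is an instance of the online VCG and dynamic pivot mechanisms (Parkes and Singh 2003, Bergemann and Välimäki 2010). Theorem 5, proven in Appendix D, shows that it also protects the platform's own revenue.

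**Theorem 5.** *For every horizon $H$, surplus-based PSP has expected revenue at least*

*(a) $W_1/96$ in every fixed-ad marketplace with $n\ge2$;*

*(b) $\left(1-\frac{1+o(1)}{\ln n}\right)W_1$ in every choice marketplace, where the $o(1)$ term depends only on $n$ and vanishes as $n\to\infty$.*

The rate in part (b) is best possible, since one auction with exponential values gives advertisers the share $1/(1+\frac12+\dots+\frac1n)$. Table 2 compares the two ways of setting charges.

**Table 2: Worst-case share of the first best earned by the platform**

| Marketplace | Revenue-based PSP | Surplus-based PSP |
|---|---|---|
| Choice, $n\ge4$ | $\ln(n\sqrt H)/\ln(nH)+o(1)$, and at least $1/2$ | at least $1-(1+o(1))/\ln n$ |
| Fixed-ad, $n\ge2$ | $\Theta(\min\{1,(\ln(nH)/H)^{1/4}\})$ | at least $1/96$ |

These are worst-case comparisons. We do not claim that surplus-based charges earn more in every marketplace.

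## 7. CONCLUSION

We evaluated the Pigovian auction at the hidden costs that it generates. In log-concave marketplaces where at least four advertisers choose among common designs, it earns half of the first best under any Markov model of viewer response. When harmful ads are fixed, its guarantee vanishes as the horizon grows, and higher charges can benefit all three parties. Counting advertisers' lost profit in the charge removes this dependence on the horizon.

Two questions remain open. The first concerns advertisers who meet the same viewer repeatedly. They bear part of the damage their ads cause, and their bids become strategic over time. The second concerns pages with several slots, where the effect on the viewer may depend on the combination of ads shown.

## REFERENCES

Abrams, Z. and M. Schwarz (2008). Ad auction design and user experience. *Applied Economics Research Bulletin*.

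Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica* 88, 69–84.

Barlow, R. and F. Proschan (1975). *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.

Bergemann, D. and J. Välimäki (2010). The dynamic pivot mechanism. *Econometrica* 78, 771–789.

Block, H. and T. Savits (1980). Multivariate increasing failure rate average distributions. *Annals of Probability* 8, 793–801.

Borell, C. (1975). Convex set functions in $d$-space. *Periodica Mathematica Hungarica* 6, 111–136.

Brazitikos, S., A. Giannopoulos, P. Valettas, and B.-H. Vritsiou (2014). *Geometry of Isotropic Convex Bodies*. American Mathematical Society.

Bulow, J. and P. Klemperer (1996). Auctions versus negotiations. *American Economic Review* 86, 180–194.

Cai, Y., Z. Feng, C. Liaw, A. Mehta, and G. Velegkas (2024). User response in ad auctions: An MDP formulation of long-term revenue optimization. arXiv:2302.08108.

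Dhangwatnotai, P., T. Roughgarden, and Q. Yan (2015). Revenue maximization with a single sample. *Games and Economic Behavior* 91, 318–333.

Goldstein, D., S. Suri, R. P. McAfee, M. Ekstrand-Abueg, and F. Diaz (2014). The economic and cognitive costs of annoying display advertisements. *Journal of Marketing Research* 51, 742–752.

Hartline, J. and T. Roughgarden (2009). Simple versus optimal mechanisms. *ACM Conference on Electronic Commerce*.

Hohnhold, H., D. O'Brien, and D. Tang (2015). Focusing on the long-term: It's good for users and business. *ACM SIGKDD Conference*.

Parker, T., G. McDonnell Maayan, F. Marmolejo-Cossío, and M. Van Alstyne (2026). Audited auctions: Reducing harms in advertising. arXiv:2607.16586.

Parkes, D. and S. Singh (2003). An MDP-based approach to online mechanism design. *Advances in Neural Information Processing Systems* 16.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 335–343.

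Stourm, V. and E. Bax (2017). Incorporating hidden costs of annoying ads in display auctions. *International Journal of Research in Marketing* 34. arXiv:1411.0710.

## APPENDIX A: Proof of Theorem 1

By Lemma 1, it suffices to show that $A_2(2)\ge A_1(1)$. Fix $(t,s)$. Let $y_j=P_jW_{t+1}$ for $j=0,\dots,m$, let $y^*=\max_jy_j$, and set $v_0=0$. For one advertiser, define
$$S_\kappa=\max_{0\le j\le m}(\kappa v_j+y_j)-y^*\ge0,\qquad G_\kappa(u)=\Pr\{S_\kappa>u\}.$$
The adjusted bid is $S_\kappa+y^*-y_0$, so
$$A_k(\kappa)=y^*-y_0+\int_0^\infty\pi_k(G_\kappa(u))\,du.\tag{9}$$

**Two scaling inequalities.** For $0<r\le\kappa$ and all real $u$,
$$S_\kappa\ge\frac\kappa rS_r,\qquad G_\kappa(u)\ge G_r(u)^{r/\kappa}.\tag{10}$$
The first holds because $S_\kappa$ is convex in $\kappa$ and $S_0=0$.

For the second, let $K=\{v\ge0:S_r>u\}$, let $K'$ be the nonnegative orthant, and let $\lambda=r/\kappa$. Then $\lambda K+(1-\lambda)K'\subseteq\{S_\kappa>u\}$, and $K'$ has probability one. Apply Inequality 3, approximating both sets from within by compact sets. This is the scaling property studied by Block and Savits (1980).

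Let $Q_\kappa(x)=\min\{u\ge0:G_\kappa(u)\le e^{-x}\}$. Inequality 10 gives $Q_2(x)\ge\frac2rQ_r(x)\ge\frac2rQ_1(rx)$ for $1\le r\le2$. Equivalently,
$$\frac{Q_2(x)}{2x}\ge\frac{Q_1(x')}{x'}\qquad\text{whenever }0<x\le x'\le2x.\tag{11}$$

Let $X_1\ge X_2$ be the top two of $n$ independent standard exponentials, with densities $f_1$ and $f_2$. Their means are $h_n$ and $h_n-1$, where $h_n=\sum_{k\le n}1/k$. The $k$th highest of $n$ independent copies of $S_\kappa$ is distributed as $Q_\kappa(X_k)$. So we must show that
$$E\,Q_2(X_2)\ge E\,Q_1(X_1).\tag{12}$$
We will match the two sides using the weights
$$M_1(x)=\int_x^\infty uf_1(u)\,du,\qquad M_2(x)=\int_x^\infty2uf_2(u)\,du.$$

**Lemma 2.** *If $n\ge4$, then $M_2(x)\ge M_1(2x)$ for all $x\ge0$.*

*Proof.* Let $d(u)=\Pr\{2X_2>u\}-\Pr\{X_1>u\}$. Then
$$M_2(x)-M_1(2x)=2x\,d(2x)+\int_{2x}^\infty d(u)\,du.\tag{13}$$
With $p=e^{-x}$, we have $d(2x)=(1-p)^{n-1}N(p)$, where
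$$N(p)=(1-p)(1+p)^n-1-(n-1)p=\sum_{k=2}^{n+1}\left[\binom nk-\binom n{k-1}\right]p^k.$$
The coefficients change sign once, from positive to negative. By Descartes' rule of signs, $N$ is positive below some $p^*>0$ and negative above it. Also $N(1/2)=\frac12[(3/2)^n-(n+1)]>0$, so $p^*>1/2$.

If $p\le p^*$, both terms in Equation 13 are nonnegative.

If $p>p^*$, then $d\le0$ on $[0,2x]$. So the integral in Equation 13 is at least $\int_0^\infty d=h_n-2$. Since $p>1/2$, we have $2x=2\ln(1/p)\le3(1-p)$. For $n\ge5$,
$$-2x\,d(2x)\le3(1-p)^n(1+(n-1)p)\le\frac{3(n+1)}{2^{n+1}}\le\frac9{32}<\frac{17}{60}\le h_n-2.$$
Here we used that $(1-p)^n(1+(n-1)p)$ decreases in $p$. For $n=4$, we have $-N(p)=p^2(p^3+3p^2+2p-2)\le p^2(6p-2)$. Hence
$$-2x\,d(2x)\le3\,[p(1-p)]^2\,(1-p)\,[(1-p)(6p-2)]\le3\cdot\frac1{16}\cdot\frac12\cdot\frac23<\frac1{12}=h_4-2.\quad\square$$

**The matching.** The ratio $2f_2(x)/f_1(x)=2(n-1)/(e^x-1)$ exceeds one exactly when $x<x_0=\ln(2n-1)$. So $M_2-M_1$ starts at $h_n-2>0$, decreases until $x_0$, and then increases to zero. It therefore has a single zero $c\in(0,x_0)$ and is negative beyond $c$.

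For $x\ge c$, define $\tau(x)$ by $M_1(\tau(x))=M_2(x)$. Then $\tau$ is an increasing bijection of $[c,\infty)$, and $2xf_2(x)\,dx=\tau f_1(\tau)\,d\tau$. We have $\tau(x)\ge x$ because $M_2\le M_1$ on this range, and $\tau(x)\le2x$ by Lemma 2. Inequality 11 now gives
$$\int_c^\infty Q_2f_2\ge\int_c^\infty\frac{Q_1(\tau(x))}{\tau(x)}\,2xf_2(x)\,dx=\int_c^\infty Q_1f_1.$$
On $(0,c)$ we have $Q_2f_2\ge2Q_1f_2\ge Q_1f_1$. Adding the two ranges proves Inequality 12.

**Groups.** Call $\max_{j\ge1}(\kappa v_j+y_j)$ an advertiser's $\kappa$-score. The argument above allows any real $y_0$. So, within each group and for every constant $y$,
$$E\max\{y,\text{second-highest 2-score}\}\ge E\max\{y,\text{highest 1-score}\}.$$
The second-highest 2-score overall is at least the second highest in each group. Apply the displayed inequality to one group at a time, conditioning on the other groups and absorbing their terms and $y_0$ into $y$. This again gives $A_2(2)\ge A_1(1)$. $\square$

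## APPENDIX B: Proof of the lower bound in Theorem 2

We use two binomial estimates:
$$\pi_1(p)\le\min\{1,np\},\qquad\pi_2(p)\ge\tfrac16\min\{1,n^2p^2\}.\tag{14}$$
For $p\le1/n$, the second follows from $\binom n2p^2(1-p)^{n-2}\ge\frac12n^2p^2(1-1/n)^{n-1}$. For larger $p$ it follows by monotonicity.

It suffices to treat sequences along which $\ln H/\ln n$ converges to some $\beta\in[0,\infty]$. If $\beta=\infty$, Theorem 1 gives the result. Otherwise $n\to\infty$, and we must show that $\liminf\rho_C\ge(2+\beta)/(2+2\beta)$.

Fix $b>\beta$, $\omega>1$, and $r$ with $(2+2b)/(2+b)<r<2$. Put $p_0=n^{-1-b}$. We claim that, for large $n$,
$$\omega\,\pi_2(p^{1/r})\ge\pi_1(p)\qquad\text{for all }p\in[p_0,1].\tag{15}$$
By Chebyshev's inequality, there is a constant $C\ge1$, depending only on $\omega$, such that $\pi_2(x)\ge1/\omega$ whenever $nx\ge C$. This settles the case $np^{1/r}\ge C$. In the other case, Inequality 14 gives
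$$\pi_2(p^{1/r})\ge\frac{n^2p^{2/r}}{6C^2}\ge np\cdot\frac{n^{1-(1+b)(2/r-1)}}{6C^2}.$$
The last exponent is positive by the choice of $r$, which proves the claim.

Use the notation of Appendix A and write $G=G_1$. Combining 9, 10, and 15,
$$A_1(1)-A_2(\omega r)\le\int_0^\infty\left[\pi_1(G)-\omega\pi_2(G^{1/r})\right]du\le n\int_{\{u\ge0:\,G(u)<p_0\}}G\,du.$$

To bound the last integral, let $B=\max_j(v_j+y_j)\ge S_1$. Then $EB\le W_t(s)$. Let $\ell=\ln(1/p_0)\ge1$. Since all $y_j\ge0$, we have $\max_j(\ell v_j+y_j)\le\ell B$. So Inequality 10 gives
$$\Pr\{B>u\}^{1/\ell}\le\Pr\{\ell B>u\}.$$
Where $G<p_0$, we have $G\le p_0^{1-1/\ell}G^{1/\ell}=ep_0G^{1/\ell}$. Therefore
$$n\int_{\{G<p_0\}}G\,du\le enp_0\int_0^\infty\Pr\{\ell B>u\}\,du\le enp_0\ell\,W_t(s).$$

Lemma 1 thus applies with $\kappa=\omega r$ and $\eta=e(1+b)n^{-b}\ln n$, uniformly over marketplaces. Since $b>\beta$, we have $H\eta\to0$, and so $\liminf\rho_C\ge1/(\omega r)$. Let $\omega\downarrow1$, then $r\downarrow(2+2b)/(2+b)$, and then $b\downarrow\beta$. $\square$

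## APPENDIX C: Proof of the lower bound in Theorem 3

Fix $(t,s)$ and let $z=P_0W_{t+1}-PW_{t+1}$. The pair $(v,z)$ is log-concave, with $v\ge0$ and $0\le z\le W_t(s)$. For a given $\kappa\ge1$, put
$$G(u)=\Pr\{\kappa v-z>u\},\qquad p=G(0).$$
Then $A_k(\kappa)=\int_0^\infty\pi_k(G)\,du$, and $G$ is log-concave by Inequality 3. For $\theta\ge0$, let $g(\theta)=E(\theta v-z)^+$.

**Lemma 3.** $A_2(\kappa)\ge\frac1{12}\min\{1,np\}\,A_1(\kappa)$.

*Proof.* We may assume $p>0$. Log-concavity gives $G(2u)\le G(u)^2/p$. By Inequality 14,
$$A_1(\kappa)=2\int_0^\infty\pi_1(G(2u))\,du\le\frac2{\min\{1,np\}}\int_0^\infty\min\{1,n^2G(u)^2\}\,du\le\frac{12A_2(\kappa)}{\min\{1,np\}}.\quad\square$$

The next lemma shows that, when sales are rare, the gain from a sale grows at least quadratically with the scale of values. It relies on the following theorem of Ball (1988), in the form without symmetry given by Brazitikos et al. (2014, Section 2.5).

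> If $f:\mathbb R^2\to(0,\infty)$ is integrable and log-concave, then $x\mapsto\left(\int_0^\infty rf(rx)\,dr\right)^{-1/2}$ is convex.

**Lemma 4.** *If $p\le1/16$, then $g(\lambda\kappa)\le\frac85\lambda^2g(\kappa)$ for all $\lambda\in[0,1]$.*

*Proof.* We may assume $Ev>0$. Reweight the law of $(v,z)$ by $v/Ev$. The new law is log-concave and has $v>0$ almost surely. Let $F$ be the cdf of $z/v$ under the new law. Then
$$g(\theta)=Ev\int_0^\theta F(x)\,dx.\tag{16}$$

We first show that the odds $F/(1-F)$ are convex where $F<1$. Convolve the new law with a small Gaussian to obtain a positive log-concave density $f$. Let
$$\phi(\theta)=\left(\int_0^\infty rf(r,r\theta)\,dr\right)^{-1/2},\qquad J(\theta)=\int_\theta^\infty\phi(x)^{-2}\,dx.$$
Here $J(\theta)$ is the probability under $f$ that $v>0$ and $z>\theta v$. By Ball's theorem, $\phi$ is convex. Where $\phi'(\theta)>0$, it follows that
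$$J(\theta)\le\int_0^\infty(\phi(\theta)+\phi'(\theta)x)^{-2}\,dx=\frac1{\phi(\theta)\phi'(\theta)}.$$
Hence $(\phi J)'=\phi'J-1/\phi\le0$ almost everywhere. Since $\phi J$ is locally Lipschitz, it is nonincreasing. So $(1/J)'=(\phi J)^{-2}$ is nondecreasing, and $1/J$ is convex.

As the Gaussian shrinks, $J\to1-F$ at continuity points of $F$. By right continuity, $1/(1-F)$ is convex on the whole open interval where $F<1$. The odds are therefore convex, and hence continuous, on that interval. They vanish for $\theta<0$. Consequently, if $\theta\ge0$ and $F(\theta)<1$,
$$F(\lambda\theta)\le\frac{\lambda F(\theta)}{1-F(\theta)}.$$

A nonnegative log-concave variable satisfies $Ev^2\le2(Ev)^2$ (Barlow and Proschan 1975). For $\theta<\kappa$, the Cauchy-Schwarz inequality then gives
$$F(\theta)\le\frac{E\{v\,\mathbf 1_{\kappa v>z}\}}{Ev}\le\sqrt{2p}\le\frac38.$$
Thus $F(\lambda\theta)\le\frac85\lambda F(\theta)$ on $[0,\kappa)$. By Equation 16,
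$$g(\lambda\kappa)=\lambda\,Ev\int_0^\kappa F(\lambda\theta)\,d\theta\le\tfrac85\lambda^2g(\kappa).\quad\square$$

Now take $\kappa=96R$. We verify the hypothesis of Lemma 1 with $\eta=448/(96^4H)$. If $p=0$, then $A_1(1)=0$ and there is nothing to prove.

If $np\ge1/8$, Lemma 3 and the inequality $(\kappa v-z)^+\ge\kappa(v-z)^+$ give
$$A_2(\kappa)\ge\frac{A_1(\kappa)}{96}\ge\frac\kappa{96}A_1(1)\ge A_1(1).$$

Suppose that $0<np<1/8$, so that $p<1/16$. Lemma 4 with $\lambda=1/\kappa$ gives
$$A_1(1)\le n\,g(1)\le\frac{2n\,g(\kappa)}{\kappa^2}.\tag{17}$$
Counting only outcomes with exactly one positive adjusted bid gives $A_1(\kappa)\ge n(1-p)^{n-1}g(\kappa)\ge\frac78n\,g(\kappa)$. By Lemma 3,
$$A_2(\kappa)\ge\frac{np}{14}\,n\,g(\kappa).$$
If $np\ge28/\kappa^2$, this is at least $A_1(1)$, by Inequality 17.

The remaining case is $0<np<28/\kappa^2$. Write $w=W_t(s)$, which is positive because $p>0$. Since $G(u)=1$ for $u<-w$ and $G(0)=p$, log-concavity gives $G(u)\le p^{1+u/w}$ for $u\ge0$. Integrating, $g(\kappa)\le pw/\ln(1/p)$. Also $1/p>n\kappa^2/28>n\kappa$. So Inequality 17 gives
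$$A_1(1)\le\frac{56\,w}{\kappa^4\ln(n\kappa)}.$$
We have $\kappa^4\ge96^4H/\ln(nH)$. Since $\ln x\le\sqrt x$, we also have $n\kappa\ge(nH/\ln(nH))^{1/4}\ge(nH)^{1/8}$. Therefore $A_1(1)\le\eta w$.

The hypothesis of Lemma 1 holds in every case, so
$$V_1\ge\frac{1-H\eta}{96R}\,W_1\ge\frac{W_1}{100R}.\quad\square$$

## APPENDIX D: Proof of Theorem 5

Fix $(t,s)$. Let $U$ be the expected value of the ad shown and let $Z$ be its expected charge, counting zero for an empty slot. Then $U=A_1(1)+Z$, and the expected price is $A_2(1)+Z$. The values of the ads shown sum to $W_1$ in expectation. So it suffices to bound the expected price below by the stated fraction of $U$.

**Part (a).** Use the notation of Appendix C with $\kappa=1$. Note that $Z\ge0$. If $np\ge1/8$, Lemma 3 gives $A_2(1)\ge A_1(1)/96$, which suffices.

Otherwise $p<1/16$, and Lemma 4 gives $g(1/2)\le\frac25g(1)$. Since $2(v/2-z)^+\ge(v-z)^+-z\mathbf 1_{v>z}$,
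$$E\{z\mathbf 1_{v>z}\}\ge g(1)-2g(1/2)\ge\tfrac15g(1).$$
Counting only outcomes with exactly one positive adjusted bid,
$$Z\ge\tfrac78n\cdot\tfrac15g(1)\ge\tfrac7{40}A_1(1).$$
So the expected price is at least $\frac7{47}U$.

**Part (b).** Use the notation of Appendix A, with $G=G_1$. Let $\delta(p)=\pi_1(p)-\pi_2(p)=np(1-p)^{n-1}$. By Equation 9, expected advertiser profit is $\int_0^\infty\delta(G)\,du$.

For $0\le\kappa<1$, keeping the same winning ad shows that $A_1(\kappa)\ge A_1(1)-(1-\kappa)U$. At $\kappa=0$, this gives
$$U\ge\int_0^\infty\pi_1(G)\,du.\tag{18}$$
For $0<\kappa<1$, Inequality 10 gives $G_\kappa\le G^{1/\kappa}$. Letting $\kappa\uparrow1$ and applying Fatou's lemma,
$$U\ge\liminf_{\kappa\uparrow1}\int_0^\infty\frac{\pi_1(G)-\pi_1(G^{1/\kappa})}{1-\kappa}\,du\ge\int_0^\infty\delta(G)\ln\frac1G\,du,\tag{19}$$
where the last integrand is zero if $G=0$.

Let $p_1=(\ln n)/n$, and split the profit integral according to whether $G\le p_1$. By Inequality 19, the part where $G\le p_1$ is at most $U/\ln(1/p_1)$.

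The ratio $\delta(p)/\pi_1(p)=n\big/\sum_{k=0}^{n-1}(1-p)^{-k}$ decreases in $p$, and at $p_1$ it is $O((\ln n)/n)$. By Inequality 18, the part where $G>p_1$ is at most $O((\ln n)/n)\,U$.

Advertiser profit is therefore at most $(1+o(1))U/\ln n$, and the platform receives the rest. $\square$
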